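# FB for Multiserver Systems with Arbitrary Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

On one server, the Foreground-Background (FB) policy minimizes expected response time among size-blind policies when job sizes are i.i.d. with decreasing hazard rate (DHR), whatever the arrival times. Wu and Down claimed the same for $k$ servers. Grosof, Scully and Harchol-Balter found an error in the proof but left the claim undecided. We show that it is false for every $k\ge2$, and we determine the order of its failure. Over all finite-mean DHR distributions and all arrival times fixed in advance, the worst-case ratio of multiserver FB to the best size-blind policy lies between $(k+1)/2$ and $2k+3\sqrt k$. The same methods apply to multiserver SRPT. For fixed arrival times and i.i.d. sizes with finite mean and no atoms, its worst-case ratio to the expected offline optimum lies between $(k+1)/2$ and $55k$.

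## 1 Introduction

A scheduler that cannot see job sizes can still see each job's *age*, the service it has received so far. Under a DHR size distribution, the youngest job is the likeliest to finish soon. FB serves that job, and on a single server no size-blind policy does better [15]. This guarantee does not require Poisson arrivals. It holds for every arrival sequence.

The $k$-server version, FB-$k$, serves the $k$ youngest jobs. Wu and Down [19, Theorem 2.1] claimed that it inherits the guarantee. In their study of multiserver Shortest Remaining Processing Time (SRPT), Grosof, Scully and Harchol-Balter [5, Appendix E] observed that the proof can place one job on two servers at once. They showed that FB-$k$ is nevertheless asymptotically optimal for Poisson arrivals in heavy traffic, under a tail condition. Two questions remain.

> *Is FB-$k$ optimal for DHR sizes and arbitrary arrival times? If not, how much can it lose?*

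It is not clear in advance that the loss is bounded. When an adversary chooses the sizes too, even SRPT-$k$ can lose an unbounded factor on two servers [13]. Our answer is the following.

> *For i.i.d. DHR sizes and arbitrary fixed arrival times, FB-$k$ can lose a factor of order $k$, and no more.*

Write $C^\pi$ for the expected total response time under policy $\pi$. Throughout, $k\ge2$.

**Theorem 5.3.** *For i.i.d. finite-mean DHR sizes, any fixed arrival times, and any blind $k$-server policy $\pi$,*
$$C^{\text{FB-}k}\le(2k+3\sqrt k)\,C^\pi .$$

**Theorem 6.1.** *For every $\eta>0$ there are a finite-mean DHR distribution, a finite arrival sequence, and a blind $k$-server policy $\pi$ such that*
$$C^{\text{FB-}k}\ge\Big(\frac{k+1}2-\eta\Big)C^\pi .$$

Section 7 gives analogous bounds for SRPT-$k$. In particular, on the instances of Theorem 6.1, a policy that never sees a size beats SRPT-$k$ by a factor arbitrarily close to $(k+1)/2$, or more.

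The upper bound starts from the tagged job method of [5], which bounds a job's response time by a single-server busy period started with extra work. Without Poisson arrivals, that extra work can lengthen one busy period arbitrarily. We therefore sum over jobs, express the sum as a count of nearby pairs of points on a line, and apply an inequality of Alon and Yuster [1].

The lower bound exploits how FB-$k$ releases spare capacity. After a batch of short jobs, it frees all $k$ servers at nearly the same time. A long job can use only one of them, so long jobs must pile up before the capacity gets used.

## 2 Prior Work

### 2.1 Optimality of FB

Righter and Shanthikumar [15] prove single-server optimality of FB for DHR sizes. Weber [18] shows that, on parallel servers with a monotone hazard rate, serving the jobs of highest hazard rate minimizes expected total response time when all jobs are present initially. The failure we exhibit is thus caused by arrivals.

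### 2.2 Multiserver Scheduling in Steady State

The FB-$k$ bound in [5] uses a busy period in which a tagged job of size $x$ contributes work $(2k-1)x$. Our Lemma 5.1 reduces this to $kx$ on every sample path. Scully, Grosof and Harchol-Balter extend the method to other policies and correct the tail condition in the FB-$k$ heavy-traffic theorem [17]. They also bound the additive suboptimality of the Gittins policy, which is FB for DHR sizes, in the M/G/$k$ [16]. Hong and Scully [9] treat renewal arrivals. All these results concern stationary systems.

Grosof and Hurtado-Lange [6] strictly improve on SRPT-$k$ in the M/G/$k$ by sometimes postponing a short job to keep servers occupied later. Our lower bound uses the same tradeoff, which also underlies the construction in [13].

### 2.3 Multiserver Scheduling in the Worst Case

With $n$ adversarial sizes whose largest ratio is $P$, Leonardi and Raz [13] show that SRPT-$k$ is $O(\log\min(n/k,P))$-competitive, and that logarithmic loss is unavoidable online. Blind policies have unbounded ratio even on one server [14], and Becchetti and Leonardi [2] give a randomized polylogarithmic guarantee on parallel servers. SRPT-$k$ has bounded ratio if given extra speed [4]. We use no extra speed and keep adversarial arrival times, but draw the sizes i.i.d.

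## 3 Model

There are $k\ge2$ servers of speed $1/k$. Jobs $1,\dots,n$ arrive at deterministic times $r_1\le\dots\le r_n$. Their sizes $S_j$ are independent copies of a positive random variable $S$ with finite mean and continuous distribution function $F$. By conditioning, our upper bounds also cover random arrival times that are independent of the sizes.

We call $S$ *DHR* if $\mathbf P\{S>x\}=\exp(-\int_0^xh)$ for a nonincreasing function $h$, the hazard rate.

A $k$-server policy serves each job at a rate in $[0,1/k]$, with total rate at most $1$. Preemption, migration and time-sharing are free. Let $a_j(t)$ be the age of job $j$ and $N(t)$ the number of jobs present. Then
$$C^\pi=\int\mathbf E[N^\pi(t)]\,dt\ \ge\ kn\mathbf E[S].$$

A policy is *blind* if its decisions depend on the sizes only through the completions observed so far. It may be randomized, and it may know $F$ and all arrival times.

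FB-$k$ allocates rate $1/k$ to jobs in increasing order of age until capacity runs out, giving equal rates to jobs of equal age. SRPT-$k$ serves the $k$ jobs of least remaining size. FB-1 and SRPT-1 are the same policies on one server of speed $1$. Such a server can imitate any $k$-server policy.

## 4 Background and Challenges

### 4.1 Relevant Work and Busy Periods

The *relevant work* at cutoff $x$ is
$$W_x(t)=\sum_{j:\,r_j\le t}\big(\min(S_j,x)-a_j(t)\big)^+ .$$
The following link between work and number of jobs is known; see [3, 15, 16] for versions of it.

**Lemma 4.1.** *If $S$ is DHR, then every blind policy $\pi$ satisfies*
$$\mathbf E[N(t)]=\mathbf E\Big[\sum_{j:\,r_j\le t}\int_{a_j(t)}^{S_j}h(u)\,du\Big],$$
*and $C^{\text{FB-}1}\le C^\pi$.*

*Proof.* Fix the policy's randomness and all sizes but $S_j$. Let $a^*$ be the age job $j$ would have at time $t$ if it were infinitely long. Job $j$ is present exactly when $S_j>a^*$, and its age is then $a^*$. Its term therefore has mean $\int_{a^*}^\infty h(u)\mathbf P\{S>u\}\,du=\mathbf P\{S>a^*\}$. This proves the identity.

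Since $h$ is nonincreasing, the sum equals $\int_0^\infty W_{x(v)}(t)\,dv$, where $x(v)$ is the length of $\{u:h(u)>v\}$. FB-1 minimizes every $W_x(t)$, because it depletes $W_x$ at rate $1$ whenever $W_x>0$. ∎

We also use two sample-path comparisons.

**Lemma 4.2** ([5, Lemmas 7.10 and A.1]). *For all sizes, arrival times, $x$ and $t$:*

*(a) $W_x^{\text{FB-}k}(t)\le W_x^{\text{FB-}1}(t)+(k-1)x$.*

*(b) Under SRPT-$k$, the total remaining size of jobs with remaining size at most $x$ is at most $kx$ plus the workload of a speed-1 server that receives only the jobs of size at most $x$.*

**Definition 4.3.** Given $\sigma_1,\dots,\sigma_n\ge0$, the *auxiliary queue* is a speed-1 server to which job $j$ brings work $\sigma_j$ at time $r_j$. Let $V_i$ be the work that jobs $1,\dots,i-1$ leave in it at time $r_i$. For $w>0$, the *busy period* $B_i(w)$ is the least $u>0$ satisfying
$$u= V_i+w+\sum_{j>i}\sigma_j\mathbf 1\{r_j<r_i+u\}.$$

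Note that $B_i(w)$ does not depend on $\sigma_i$. Under FB-1, a job $i$ of size $x$ leaves when $W_x$ next reaches zero. Its response time is therefore $B_i(x)$, with $\sigma_j=\min(S_j,x)$.

### 4.2 Why Arbitrary Arrival Times Are Hard

With Poisson arrivals, the mean busy period is linear in the work that starts it. With arbitrary arrivals, a huge batch may come just after job $i$ would leave the fast server but before it can leave a slow one. Then $B_i(kx)/B_i(x)$ is arbitrarily large. A proof must show that the adversary cannot do this to many jobs without also making FB-1 expensive.

## 5 Analysis of FB-$k$

We first bound each response time by $B_i(kx)$. We then compare $B_i(kx)$ with $B_i(x)$ after summing over $i$.

### 5.1 Old and Virtual Work

The analysis in [5] charges a tagged job $(k-1)x$ for excess old work. It charges another $(k-1)x$ for *virtual work*, meaning capacity that is idle or spent on irrelevant jobs. Under FB-$k$, one charge covers both.

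**Lemma 5.1.** *On every sample path, a job $i$ of size $x$ has response time at most $B_i(kx)$ under FB-$k$, where $\sigma_j=\min(S_j,x)$.*

*Proof.* Call jobs $j<i$ *old* and jobs $j>i$ *new*. Under FB-$k$ no job overtakes another in age. Hence, while $i$ is present, each new job $j$ receives at most $\sigma_j$ service.

Let $D(t)$ be the capacity that is idle or spent on old jobs during $[r_i,t]$. We claim that, while $i$ is present,
$$D(t)\le V_i+(k-1)a_i(t).\tag{5.1}$$
Call $t$ *crowded* if at least $k$ old jobs present at $t$ have age exactly $a_i(t)$.

Suppose $t$ is crowded, and let $y=a_i(t)$. Those $k$ jobs were present with age at most $y$ throughout $[r_i,t]$. So no capacity was idle or spent on a job of age above $y$. Thus $D(t)$ is at most the old jobs' contribution to $W_y^{\text{FB-}k}(r_i)$. By Lemma 4.2(a) applied to the old jobs, and since $y\le x$, this is at most $V_i+(k-1)y$.

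Suppose $t$ is not crowded. If job $i$ has rate $1/k$, then $D$ grows at rate at most $(k-1)/k$. Otherwise no capacity is idle, jobs older than $i$ receive nothing, and at most $k-1$ old jobs are tied with $i$, each receiving the same rate as $i$. In both cases $D'(t)\le(k-1)a_i'(t)$.

So the continuous function $D-(k-1)a_i$ starts at $0$, is at most $V_i$ at crowded times, and does not increase on intervals without crowded times. This proves (5.1).

If $i$ were unfinished at $t=r_i+B_i(kx)$, accounting for all capacity since $r_i$ would give
$$B_i(kx)\le V_i+ka_i(t)+\sum_{j>i}\sigma_j\mathbf 1\{r_j<t\}<B_i(kx),$$
a contradiction. ∎

### 5.2 Sums of Busy Periods

Alon and Yuster [1] prove that for i.i.d. real random variables $X,Y$ and reals $v>w>0$,
$$\mathbf P\{|X-Y|\le v\}\le(2\lceil v/w\rceil-1)\,\mathbf P\{|X-Y|\le w\}.$$
Take a list of $m$ real numbers, and let $A(w)$ count its unordered pairs at distance less than $w$. Let $X,Y$ be uniform on the list, and let the two thresholds increase to $Kw$ and $w$ in ratio $K$, where $K\ge2$ is an integer. This gives $m+2A(Kw)\le(2K-1)(m+2A(w))$, that is,
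$$A(Kw)\le(2K-1)A(w)+(K-1)m.\tag{5.2}$$

**Lemma 5.2.** *Let the $\sigma_j$ be i.i.d. copies of $\sigma\ge0$ with finite mean, and let $\Phi(w)=\sum_i\mathbf E[B_i(w)-w]$. Let $w>0$, let $K\ge2$ be an integer, and suppose $q=\mathbf P\{\sigma\le\delta\}>0$. Then*
$$\Phi(Kw)\le(2K-1)\,\Phi(w+\delta)+\frac{(K-1)\,n\,\mathbf E[\sigma]}q .$$

*Proof.* For $i<j$ define
$$H_{ij}=\max_{i<l\le j}\Big(r_l-r_i-V_i-\sum_{i<l'<l}\sigma_{l'}\Big).$$
Job $j$ contributes to $B_i(w)$ exactly when $H_{ij}<w$. Moreover, $H_{ij}$ is independent of $(\sigma_i,\sigma_j)$. Hence
$$\Phi(w)=\sum_i\mathbf E[V_i]+\mathbf E[\sigma]\,P(w),\qquad P(w)=\sum_{i<j}\mathbf P\{H_{ij}<w\}.\tag{5.3}$$

Place job $j$ on the real line at $z_j$, the total idle time of the auxiliary queue during $[r_1,r_j]$. For $i<j$ we have $z_j-z_i=(H_{ij}-\sigma_i)^+$. Mark each job with $\sigma_j\le\delta$. For marked jobs $i<j$,
$$H_{ij}<Kw\ \Rightarrow\ z_j-z_i<Kw,\qquad z_j-z_i<w\ \Rightarrow\ H_{ij}<w+\delta .$$
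Apply (5.2) to the positions of the marked jobs and take expectations. By the independence noted above,
$$q^2P(Kw)\le(2K-1)\,q^2P(w+\delta)+(K-1)\,qn .$$
Dividing by $q^2$ and substituting into (5.3) completes the proof. ∎

### 5.3 Response Time Bound

**Theorem 5.3.** *For i.i.d. finite-mean DHR sizes, any fixed arrival times, and any blind $k$-server policy $\pi$,*
$$C^{\text{FB-}k}\le(2k+3\sqrt k)\,C^\pi .$$

*Proof.* Let $m(x)=\mathbf E[\min(S,x)]$. The ratio $F(x)/m(x)$ is the average of $h(u)$ over $[0,x]$ with weight $\mathbf P\{S>u\}$. It is therefore nonincreasing, with limit $1/\mathbf E[S]$. Hence $m(x)\le\mathbf E[S]F(x)$.

Set $s=\lfloor\sqrt k\rfloor$ and $K=k+s$. Given $x$, take $\sigma=\min(S,x)$, $w=kx/K$ and $\delta=sx/K$. By concavity of $m$,
$$m(x)\le\frac Ks\,m(\delta)\le\frac Ks\,\mathbf E[S]F(\delta).$$
Writing $\Phi_x$ for the corresponding $\Phi$, Lemma 5.2 gives
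$$\Phi_x(kx)\le(2K-1)\Phi_x(x)+\frac{K(K-1)}s\,n\mathbf E[S].$$

Condition on each job's size in turn. Section 4.1 and Lemma 5.1 give
$$C^{\text{FB-}1}=n\mathbf E[S]+\int\Phi_x(x)\,dF(x),\qquad C^{\text{FB-}k}\le kn\mathbf E[S]+\int\Phi_x(kx)\,dF(x).$$
Combining the last two displays,
$$C^{\text{FB-}k}\le(2k+2s-1)\,C^{\text{FB-}1}+\Big(k-s+\frac{k(k-1)}s\Big)n\mathbf E[S].$$
Both $C^{\text{FB-}1}$ and $kn\mathbf E[S]$ are at most $C^\pi$, so $C^{\text{FB-}k}\le(2k+2s+k/s)C^\pi$. Finally, $s\le\sqrt k\le2s$ implies $2s+k/s\le3\sqrt k$. ∎

## 6 Suboptimality of FB-$k$

**Theorem 6.1.** *For every $k\ge2$ and $\eta>0$ there are a finite-mean DHR distribution, a finite arrival sequence, and a blind $k$-server policy $\pi$ such that*
$$C^{\text{FB-}k}\ge\Big(\frac{k+1}2-\eta\Big)C^\pi .$$

In our instance, jobs arrive in batches. Almost all are short, and the rest have sizes on many widely separated scales. On each scale, the batches periodically slow down by just enough to make room for the jobs of that scale. FB-$k$ offers this room on $k$ servers for a short time. Our competing policy offers it on one server for about $k$ times as long.

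### 6.1 The Instance

We choose three integers in order: $b$ large in terms of $k$, then a large multiple $M$ of $b^6$, then a large multiple $R$ of $M^L$, where $L=b^5$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with $k,b$ fixed. They are uniform in $R$ and in the time considered. For $1\le\ell\le L$ put
$$p=b^{-6},\qquad\theta_\ell=1-(1-p)^\ell,\qquad d_\ell=b^3+1+b^2\theta_\ell .$$

**Arrival times.** There are $R$ consecutive *rounds*, numbered $u=0,\dots,R-1$. A batch of $b^3$ jobs arrives at the start of each. Let $u_1,u_2,\dots$ be the base-$M$ digits of $u$, least significant first. The *level* of round $u$ is the largest $j\le L$ with $u_j<pM$, or $0$ if there is none. The round lasts
$$\lambda_u=\begin{cases}b^3+1&\text{if its level is }0,\\ b^3+1+b^2&\text{otherwise.}\end{cases}$$

An *$\ell$-block* consists of $M^\ell$ consecutive rounds that agree in all digits above the $\ell$th. It is *regular* if none of its rounds has level above $\ell$. We use three direct consequences of these definitions.

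- A regular $\ell$-block lasts $d_\ell M^\ell$, and any other $\ell$-block lasts at least as long.
- A round of level $j$ lies in a regular $\ell$-block for every $\ell\ge j$.
- The rounds of level $j\ge1$ are the first $pM^j$ rounds of each regular $j$-block. We call such a stretch a *$j$-pause*.

**Job sizes.** Define $\alpha_1,\dots,\alpha_L>0$ by
$$\alpha_1+\dots+\alpha_\ell=d_\ell-b^3-b^{-3}.$$
Then $\sum_\ell\alpha_\ell\le b+1$, and $\alpha_\ell=d_\ell-d_{\ell-1}\le b^{-4}$ for $\ell\ge2$.

Let $\mu_0=1$ and $\mu_\ell=M^{-\ell-1/2}$ for $\ell\ge1$. The hazard rate of $S$ is $\mu_\ell$ on $[y_\ell,y_{\ell+1})$. Here $y_0=0$, $y_{L+1}=\infty$, and the other cutoffs are determined by
$$\mathbf P\{S>y_\ell\}=q_\ell:=b^{-3}\sum_{j=\ell}^L\alpha_j\mu_j\qquad(1\le\ell\le L).$$
This is a DHR distribution with all moments finite. Set $q_0=1$ and $q_{L+1}=0$.

Since $y_\ell-y_{\ell-1}=\ln(q_{\ell-1}/q_\ell)/\mu_{\ell-1}$, we have, for $1\le\ell\le L$,
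$$y_\ell=o(M^\ell),\qquad q_\ell=o(M^{-\ell}).\tag{6.1}$$
Also $y_1\to\infty$, so we may assume $y_1>2b^3$.

The mean service a job needs between ages $y_\ell$ and $y_{\ell+1}$ is $(q_\ell-q_{\ell+1})/\mu_\ell$, which equals $\alpha_\ell/b^3$ for $\ell\ge1$. Hence, for $1\le\ell\le L$,
$$b^3\,\mathbf E[\min(S,y_{\ell+1})]=d_\ell-b^{-3}-b^3q_1,\tag{6.2}$$
$$b^3\,\mathbf E[\min(S,y_{\ell+1})^2]\le2b^3\sum_{j=0}^\ell q_j\Big(\frac{y_j}{\mu_j}+\frac1{\mu_j^2}\Big)=(2+o(1))\frac{\alpha_\ell}{\mu_\ell}.\tag{6.3}$$

**Backlogs.** For $0\le\ell\le L$, let $A_u^\ell$ be the sum of $\min(S_i,y_{\ell+1})$ over batch $u$. Call the batch *light* if its sum of $\min(S_i,b)$ is at most $(1-\frac1{2k})b^3$. Let $\xi_u=2b^3$ if batch $u$ is light and $\xi_u=0$ otherwise. Define
$$Z^\ell_{-1}=0,\qquad Z_u^\ell=(Z_{u-1}^\ell+A_u^\ell+\xi_u-\lambda_u)^+ .$$
Because $\xi_u\ge0$, the variable $Z_u^\ell$ is at least $W^{\text{FB-}1}_{y_{\ell+1}}$ at the end of round $u$.

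**Lemma 6.2.** *We have $\mathbf E[Z_u^0]\le5b^3$ and, for $1\le\ell\le L$,*
$$\mu_\ell\,\mathbf E[Z_u^\ell]\le\frac{\alpha_\ell}{b^{-3}-b^{-4}}+o(1).$$
*For fixed $M$, the second moments of the $Z_u^\ell$ are bounded uniformly in $u$ and $R$.*

*Proof.* See Appendix A.

### 6.2 The Handoff Policy

The policy *Handoff* works as follows. During each round, servers $1,\dots,k-1$ serve that round's batch in first-come, first-served order. When the round ends, the batch's unfinished jobs move to server $k$, which runs FB on its own queue. This policy is blind. Passing unfinished jobs to another server is reminiscent of TAGS [7], although here no service is lost.

**Lemma 6.3.** $C^{\text{Handoff}}\le(1+14/b)\,b^7R$.

*Proof.* Suppose one of the first $k-1$ servers idles during a round. Then all but at most $k-2$ jobs of the batch have finished, so over this batch
$$\sum_i\min(S_i,b)\le\Big(1-\frac1k\Big)(b^3+b^2+1)+kb\le\Big(1-\frac1{2k}\Big)b^3 .$$
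The batch is therefore light. So in every round these servers do at least $(1-1/k)\lambda_u-\xi_u$ work, all of it at ages below $y_1$.

Fix $\ell$, and let $Q_u$ be the value of $W_{y_{\ell+1}}$ at the end of round $u$, with $Q_{-1}=0$. Server $k$ depletes its share of this work at rate $1/k$ whenever it has any. Therefore
$$Q_u\le(Q_{u-1}-\lambda_u/k)^++A_u^\ell+\xi_u-(1-1/k)\lambda_u=\max(Q_{u-1},\lambda_u/k)+A_u^\ell+\xi_u-\lambda_u .$$
By induction, $Q_u\le Z_u^\ell+2b^3$. Since $\mathbf E[A_u^\ell]\le2b^3$, at any time $t$ in round $u$ we have $\mathbf E[W_{y_{\ell+1}}(t)]\le\mathbf E[Z_{u-1}^\ell]+4b^3$. Lemmas 4.1 and 6.2 now give
$$\mathbf E[N(t)]\le\sum_{\ell=0}^L\mu_\ell\,\mathbf E[W_{y_{\ell+1}}(t)]\le9b^3+\frac{b+1}{b^{-3}-b^{-4}}+o(1)\le b^4+12b^3 .$$

The rounds last at most $(b^3+b^2+1)R$ in total. Afterwards, each $W_{y_{\ell+1}}$ falls at rate $1/k$ until it vanishes, so its remaining time integral is $kQ_{R-1}^2/2$. By Lemma 6.2, the resulting cost is bounded independently of $R$. The claim follows for large $R$. ∎

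### 6.3 The Cost of FB-$k$

Under FB-$k$, say that a job is in *class $\ell$* when its age lies in $[y_\ell,y_{\ell+1})$. Let $N_\ell(t)$ count the jobs in class $\ell$, and let
$$Y_\ell(t)=\Big(k-\sum_{j<\ell}N_j(t)\Big)^+$$
be the number of servers left over by lower classes. Call a job *$\ell$-small* if its size is at most $y_\ell$. We use only the following properties of the policy, for $2\le\ell\le L$.

- **(P1)** The classes below $\ell$ are served at total rate $1-Y_\ell/k$.
- **(P2)** An $\ell$-small job is always in a class below $\ell$. Any other job receives at most $y_\ell$ service in those classes, and is in class $\ell$ during at most one time interval.
- **(P3)** At the end of any round, the expected remaining work of the $\ell$-small jobs is $o(M^\ell)$.

The first two are immediate. For (P3), Lemma 4.2(a) bounds this work by $Z_u^{\ell-1}+ky_\ell$, and then Lemma 6.2 and (6.1) apply.

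Let $G$ be the set of times $t$ that lie in a $j$-pause for some $j\ge2$ and satisfy $Y_j(t)=k$. Write $|G|$ for its length. We show that $G$ is large, and then that a large $G$ is expensive.

**Lemma 6.4.** $\mathbf E|G|\ge(b-3k-1-o(1))R$.

*Proof.* Fix $j\ge2$, and consider only jobs in classes below $j$. Weight a job's service by $1$ if its size is at most $b$, and by $k$ otherwise. By (P1), whenever $Y_j<k$, at least one of the following holds:

1. Weighted service is delivered at rate at least $1$.
2. Some job of size at most $b$ is present, and every such job has rate $1/k$.

Jobs arrive only at the start of a round, so case 2 occupies at most $kb$ time per round.

The time spent in case 1 during $j$-pauses is at most the weighted service delivered in them. This service has three sources.

*Jobs that are not $j$-small.* By (P2) and (6.1), their total expected contribution is at most $kb^3Rq_jy_j=o(1)R$.

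*$j$-small jobs left over when a pause begins.* By (P3), they contribute $o(M^j)$ per pause in expectation, hence $o(1)R$ in total.

*$j$-small jobs arriving during a pause.* Their expected contribution per round is at most
$$b^3\,\mathbf E[S;S\le b]+kb^3\,\mathbf E[S;S>b]\le b^3+2kb .$$
Here we used $\mathbf E[S;S\le b]=1-(b+1)e^{-b}$ and $b^3\mathbf E[S]\le b^3+b+1$.

There are $\theta_{L-1}R$ rounds of level at least $2$, each longer than $b^3+b^2$. Summing over $j$ gives
$$\mathbf E|G|\ge(b^2-3kb)\,\theta_{L-1}R-o(1)R .$$
The lemma follows because $\theta_{L-1}\ge b^{-1}-b^{-2}$. ∎

**Lemma 6.5.** *With $\varepsilon=b^{-3}+b^{-4}$,*
$$\frac{k+1}2\,\mathbf E|G|\le\varepsilon b^{-3}\,C^{\text{FB-}k}+(k\varepsilon+o(1))R .$$

*Proof.* Let $\psi(y)=y(y+1)/2$. Since $Y_{\ell+1}=(Y_\ell-N_\ell)^+$,
$$\psi(Y_\ell)-\psi(Y_{\ell+1})\le\min(N_\ell,k)\,Y_\ell .$$
At a time of $G$ in a $j$-pause, summing from $\ell=j$ gives
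$$\frac{k(k+1)}2\le\sum_{\ell=j}^{L-1}\min(N_\ell,k)\,Y_\ell+kY_L .$$
Such a time lies in a regular $\ell$-block for every $\ell\ge j$. Let $\mathcal I_\ell$ be the set of regular $\ell$-blocks, viewed as time intervals. Then
$$\frac{k(k+1)}2|G|\le\sum_{\ell=2}^{L-1}\sum_{I\in\mathcal I_\ell}\int_I\min(N_\ell,k)\,Y_\ell\,dt+k\sum_{I\in\mathcal I_L}\int_IY_L\,dt .\tag{6.4}$$

*A regular block has little spare capacity.* Fix $2\le\ell\le L$ and $I\in\mathcal I_\ell$. Let $X_I$ be the total size of the $\ell$-small jobs arriving in $I$. By (P1) and (P2), $\frac1k\int_IY_\ell\,dt$ is at most $|I|-X_I$ plus the remaining work of $\ell$-small jobs at the end of $I$. By (6.1)–(6.3),
$$|I|-\mathbf E[X_I]=(\alpha_\ell+b^{-3}+o(1))M^\ell,\qquad\mathbf{Var}(X_I)=O(M^{2\ell-1/2}).$$
Together with (P3) and $\alpha_\ell\le b^{-4}$, this shows that
$$\frac1k\int_IY_\ell\,dt\le\varepsilon M^\ell+e_I\tag{6.5}$$
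for a random variable $e_I\ge0$ with $\mathbf E[e_I]=o(M^\ell)$. In particular, the last term of (6.4) has mean at most $(k^2\varepsilon+o(1))R$.

*Class $\ell$ changes slowly.* Let $J_I$ count the entries to and exits from class $\ell$ during $I$. Then $\max_IN_\ell\le|I|^{-1}\int_IN_\ell\,dt+J_I$. Using (6.5) and $|I|\ge b^3M^\ell$,
$$\int_I\min(N_\ell,k)\,Y_\ell\,dt\le k\varepsilon M^\ell\max_IN_\ell+k^2e_I\le k\varepsilon b^{-3}\int_IN_\ell\,dt+k\varepsilon M^\ell J_I+k^2e_I .$$
By (P2) and (6.1), $M^\ell\sum_I\mathbf E[J_I]\le2b^3Rq_\ell M^\ell=o(1)R$. There are at most $R/M^\ell$ blocks, so $\sum_I\mathbf E[e_I]=o(1)R$ as well.

Substitute these bounds into (6.4), use $\sum_\ell N_\ell=N$, and divide by $k$. ∎

*Proof of Theorem 6.1.* We have $b^3/\varepsilon=b^7/(b+1)$. For large $b$ and $M$, Lemmas 6.4 and 6.5 therefore give
$$C^{\text{FB-}k}\ge\frac{k+1}2\cdot\frac{b-3k-2}{b+1}\,b^7R .$$
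By Lemma 6.3,
$$\frac{C^{\text{FB-}k}}{C^{\text{Handoff}}}\ge\frac{k+1}2\cdot\frac{b-3k-2}{(b+1)(1+14/b)} .$$
The right side tends to $(k+1)/2$ as $b\to\infty$. ∎

The flat pieces of the hazard rate are inessential. Adding $\gamma e^{-x}$ to $h(x)$ makes it strictly decreasing, and multiplies the density by a factor that tends uniformly to $1$ as $\gamma\to0$. Neither policy uses $h$, so on a fixed finite arrival sequence both costs change by factors tending to $1$.

## 7 Other Scheduling Policies

Lemma 5.2 does not mention FB, and Section 6.3 uses only (P1)–(P3). Both arguments carry over to SRPT-$k$. SRPT-1 minimizes total response time on every sample path [12], so $C^{\text{SRPT-}1}$ is a lower bound even for a $k$-server scheduler that knows all sizes and arrival times in advance.

**Theorem 7.1.** *Let $k\ge2$.*

*(a) For any fixed arrival times and i.i.d. sizes with finite mean and no atoms, $C^{\text{SRPT-}k}\le55k\,C^{\text{SRPT-}1}$.*

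*(b) Theorem 6.1 holds with SRPT-$k$ in place of FB-$k$.*

*Proof of (a).* For a tagged job $i$ of size $x$, use $\sigma_j=S_j\mathbf 1\{S_j\le x\}$ in Definition 4.3.

We first recall the tagged job bound of [5]. Job $i$ is in service for total time $kx$. A job with larger remaining size is served only when $i$ is, so it never overtakes $i$. While $i$ waits, all capacity therefore goes to earlier jobs that had remaining size at most $x$ at time $r_i$, or to later jobs of size at most $x$. By Lemma 4.2(b), those earlier jobs hold at most $V_i+kx$ work. So the response time of $i$ is at most $B_i(2kx)$.

Next we bound SRPT-1 from below. In any schedule, let $U_x(t)$ be the remaining work of the jobs present whose size is at most $x$. Then
$$N(t)\ge\sum_{j:\,r_j\le t}\frac{S_j-a_j(t)}{S_j}=\int_0^\infty\frac{U_x(t)}{x^2}\,dx .$$
Every $U_x(t)$ is minimized by the single-server policy that preemptively serves the job of least original size. Under that policy, job $i$ of size $x$ keeps more than half its work for time $B_i(x/2)$. Hence
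$$C^{\text{SRPT-}1}\ge\frac12\int\sum_i\mathbf E[B_i(x/2)]\,dF(x).\tag{7.1}$$

Let $\nu$ be a median of $S$. We split the jobs by size.

*Sizes $x\notin(\nu,4\nu)$.* Here $\mathbf P\{\sigma\le x/4\}\ge1/2$. Lemma 5.2 with $w=\delta=x/4$ and $K=8k$ gives
$$\sum_i\mathbf E[B_i(2kx)]\le16k\sum_i\mathbf E[B_i(x/2)]+16kn\mathbf E[S].$$
By (7.1) and $n\mathbf E[S]\le C^{\text{SRPT-}1}$, these jobs contribute at most $48k\,C^{\text{SRPT-}1}$.

*Sizes in $(\nu,4\nu)$.* At most $k$ such jobs have remaining size at most $\nu$ at any time. Indeed, just before one of them crosses $\nu$, it is in service, and so is every job with smaller remaining size.

Each of the other jobs in this range holds more than $\nu$ work. A speed-1 server receiving only jobs of size at most $4\nu$ has workload at most $4\nu N^{\text{SRPT-}1}(t)$. So by Lemma 4.2(b), these other jobs number at most $4N^{\text{SRPT-}1}(t)+4k$.

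Thus at most $4N^{\text{SRPT-}1}(t)+5\min(N^{\text{SRPT-}k}(t),k)$ jobs of this range are present, the bound being trivial when $N^{\text{SRPT-}k}(t)<k$. The minimum integrates to $k\sum_jS_j$, so these jobs contribute at most $(5k+4)\,C^{\text{SRPT-}1}$.

The total factor is $53k+4\le55k$. ∎

*Proof of (b).* Use the instance of Section 6.1, and put a job in class $\ell$ when its remaining size lies in $(y_\ell,y_{\ell+1}]$. Properties (P1) and (P2) hold for SRPT-$k$. Lemma 4.2(b) bounds the work in (P3) by $Z_u^{\ell-1}+ky_\ell$, as before. Lemmas 6.4 and 6.5 therefore apply to SRPT-$k$, and the comparison with Handoff is unchanged. ∎

## 8 Conclusion

For DHR sizes, the optimality of FB under arbitrary arrival times does not extend to any $k\ge2$. It is replaced by a guarantee of order $k$ that is independent of the number of jobs and of the DHR distribution, and this order is tight. For SRPT-$k$, drawing the sizes i.i.d. likewise turns an unbounded worst-case ratio into one of order $k$.

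We have not found the exact constant. Our two bounds for FB-$k$ differ by a factor tending to $4$. Our lower bound uses batch arrivals, so it says nothing about the stationary M/G/$k$. We also do not know whether some blind policy that cannot see future arrivals achieves ratio $o(k)$ on all DHR instances.

## Appendix A: Backlog Estimates

We use two classical facts about the all-time maximum of a random walk started at $0$, whose i.i.d. steps have mean $-g<0$ and variance $v$. Its mean is at most $v/(2g)$ [11]. Its second moment is finite if the steps have a finite third moment [10].

*Proof of Lemma 6.2.* Since $y_1>b$, the variables $\min(S_i,b)$ lie in $[0,b]$ and have mean $1-e^{-b}\ge1-\frac1{4k}$. By Hoeffding's inequality [8], a batch is light with probability at most $e^{-b/(8k^2)}$. So $\mathbf E[\xi_u]\le b^{-4}$ for large $b$.

Unrolling the recursion gives
$$Z_u^\ell=\max_{0\le m\le u+1}\ \sum_{u'=u-m+1}^{u}(A_{u'}^\ell+\xi_{u'}-\lambda_{u'}),$$
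and the pairs $(A_{u'}^\ell,\xi_{u'})$ are i.i.d. across rounds.

For $\ell=0$, replace each $\lambda_{u'}$ by its lower bound $b^3+1$. The steps then have mean at most $-1/2$. Their variance is at most $2\mathbf{Var}(A_u^0)+2\mathbf E[\xi_u^2]\le4b^3+4/b\le5b^3$. Hence $\mathbf E[Z_u^0]\le5b^3$.

For $\ell\ge1$, any $m$ consecutive rounds consist of whole $\ell$-blocks and at most $2M^\ell$ further rounds. They therefore last at least $md_\ell-2b^2M^\ell$. So $Z_u^\ell$ is at most $2b^2M^\ell$ plus the maximum of a random walk with steps distributed as $A_u^\ell+\xi_u-d_\ell$.

By (6.2), these steps have mean at most $-(b^{-3}-b^{-4})$. By (6.3), and because $\xi_u\le2b^3$, their variance is at most $(2+o(1))\alpha_\ell/\mu_\ell$. Since $\mu_\ell M^\ell=o(1)$, the stated bound on $\mu_\ell\mathbf E[Z_u^\ell]$ follows.

In both cases the step distribution has all moments finite and does not depend on $u$ or $R$. This gives the uniform bound on second moments. ∎
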